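# MINIMAX RATES AND A CONDITIONAL COMPUTATIONAL GAP FOR TESTING LOG-DENSITY ANOVA MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose a log density on $[0,1]^d$, with $d$ fixed, is the sum of ANOVA terms of Hölder smoothness $s$ and a multiple of a smooth function that is to be tested. Let $a\ge1$ be the largest number of variables shared by two maximal terms of the null model. When $s>a/4$, the tested coefficient can be estimated efficiently in polynomial time, whatever the orders of the terms. When $s<a/4$, the root-$n$ rate fails for some tested functions. In that range we find the worst-case rate exponent for every model with $a=1$, which covers pairwise graphical models, and for block versions of such models. Let $\kappa+1$ be the largest number of terms whose pairwise intersections are nonempty and distinct. The minimax exponent is $4s/(4s+a)$ if $\kappa=1$ and $3s/(2s+a)$ if $\kappa\ge2$. In polynomial time one attains $2(\kappa+1)s/(4s+\kappa a)$. For $\kappa\ge3$ this is smaller than the minimax exponent, and it cannot be improved under a noisy XOR hardness conjecture.

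*Key words and phrases:* Cut norm, functional ANOVA, graphical models, higher order influence functions, noisy XOR, squared error projection.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $p$ on $[0,1]^d$. A hierarchical ANOVA model is given by a family $\mathcal F$ of subsets of $\{1,\dots,d\}$, none containing another, which we call its *terms*. Write

$$\log p(x)=\sum_{F\in\mathcal F}\eta_F(x_F)+g(x),\tag{1.1}$$

with $g$ orthogonal in $L_2(dx)$ to every function of $x_F$, $F\in\mathcal F$. Conditional independence and the absence of three-way interactions are both hypotheses of the form $g=0$.

Such models can be fitted by penalized likelihood (Gu and Qiu (1993)). Jeon and Lin (2006) removed the normalizing constant from the fitting problem by working with

$$\frac1n\sum_{i=1}^ne^{-\eta(X_i)}+\int\eta(x)\rho(x)dx+\frac\lambda2J(\eta),\tag{1.2}$$

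where $J$ is a roughness penalty. In effect, (1.2) reweights the sample so that it resembles a product density $\rho$. Building on Gu (2004), Gu, Jeon and Lin (2013) judged a submodel by the squared error distance between it and a fitted log density. They had no sampling distribution for this diagnostic, but they observed that it seemed to remain useful when the density itself was poorly estimated.

This article asks how small a departure from an ANOVA model can be detected when the terms $\eta_F$ are hard to estimate, and whether feasible computation changes the answer. We take the terms to be Hölder of order $s$. For most of the article $g=\theta\phi$ with $\phi$ known, so that the squared error distance from the model is $\theta^2\int\phi^2$.

The answer depends on how the terms overlap. Let

$$a=\max_{F\ne F'}|F\cap F'|,\qquad \gamma_k=\min\Big\{\frac12,\ \frac{2(k+1)s}{4s+ka}\Big\},\qquad\gamma_\infty=\min\Big\{\frac12,\frac{2s}a\Big\},\tag{1.3}$$

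and assume $a\ge1$. If $s>a/4$, we give for every model a polynomial-time estimate of $\theta$ that is asymptotically normal and efficient. If $s<a/4$, then $1/2>\gamma_1>\gamma_2>\cdots$, and we show that the worst-case minimax exponent of every model lies between $\gamma_2$ and $\gamma_1$.

Call a model *simple* if its nonempty intersections $F\cap F'$ all have size $a$ and any two of them are equal or disjoint. Every model with $a=1$ is simple, and it stays simple when each variable is replaced by a block of $a$ variables. For a simple model, let $\kappa+1$ be the largest number of terms whose pairwise intersections are nonempty and distinct. For $s<a/4$, the best rate for estimating or detecting $\theta$ is $n^{-\gamma+o(1)}$, with $\gamma$ as follows.

| | $\kappa=1$ | $\kappa=2$ | $\kappa\ge3$ |
|---|---|---|---|
| All procedures | $\frac{4s}{4s+a}$ | $\frac{3s}{2s+a}$ | $\frac{3s}{2s+a}$ |
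| Polynomial time | $\frac{4s}{4s+a}$ | $\frac{3s}{2s+a}$ | $\frac{2(\kappa+1)s}{4s+\kappa a}$ |

The upper bounds hold for every $\phi$, and the lower bounds hold for an explicit polynomial $\phi$. The lower bound in the bottom right entry assumes that noisy $\kappa$-XOR is hard. Everything else is unconditional.

For comparison, $r$-way terms are estimable at the rate $n^{-s/(2s+r)}$ (Stone (1994)), so the usual semiparametric requirement of nuisance error $o(n^{-1/4})$ reads $s>r/2$. Treating $\theta$ as a general integral functional of $p$ leads to the threshold $d/4$ and the exponent $4s/(4s+d)$; see Bickel and Ritov (1988), Birgé and Massart (1995), and Kerkyacharian and Picard (1996). The closest work is the theory of higher order influence functions of Robins et al. (2008, 2009). It yields the threshold $a/4$ and the exponent $\gamma_1$ for quantities such as a mean conditional covariance given $a$ covariates, which correspond to a model with two terms. The table shows that this exponent fails once three terms form a triangle. To our knowledge, the results for general ANOVA models and the classification by $\kappa$ are new.

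Shah and Peters (2020) showed that conditional independence cannot be tested without restrictions such as smoothness, and Neykov, Balakrishnan and Wasserman (2021) found minimax rates for omnibus tests of it. Recent work on ANOVA models includes inference on effects in regression by Cho and Liu (2026), and score matching for pairwise log densities by Fan et al. (2026). Reductions have been used to exhibit computational gaps in growing dimension since Berthet and Rigollet (2013). Here the dimension is fixed, and a gap appears with six variables.

Section 2 sets up notation. Section 3 introduces the main device, a substitute for the logarithm whose expansion involves only the overlaps. Sections 4 and 5 give upper bounds with and without a limit on running time, and Section 6 gives lower bounds. Nonparametric $g$ and examples are treated in Section 7, and Section 8 concludes.

## 2. Preliminaries

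We collect the notation and two standard tools.

### 2.1. Models and notation

Integrals are with respect to Lebesgue measure on unit cubes. We write $\|f\|$ for the supremum norm. The Hölder norm $\|f\|_s$ controls the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones.

Let $\mathcal H_0$ be the space of bounded functions $\sum_F\eta_F(x_F)$. Let $A_v$ integrate out $x_v$, so that $\prod_{v\in S}(I-A_v)\prod_{v\notin S}A_v$ extracts the ANOVA component indexed by $S$. Assign each $S$ that is contained in a term to one such term, and let $\Pi_F$ be the sum of the projections assigned to $F$. Then $\Pi=\sum_F\Pi_F$ is the squared error projection onto $\mathcal H_0$. Each $\Pi_F$ is a signed sum of operators that integrate out all variables outside some subset of $F$. In particular it is bounded in $\|\cdot\|$ and in $\|\cdot\|_s$.

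Fix $s,K>0$ and $\phi\ne0$ with $\|\phi\|_s<\infty$ and $\Pi\phi=0$. We work with the class of densities

$$\mathcal P_\phi=\{p:\ \log p=\eta+\theta\phi,\ \eta\in\mathcal H_0,\ \theta\in\mathbb R,\ \|\log p\|_s\le K\}.$$

Constants may depend on $d,\mathcal F,s,K,\phi$. Statements in $O_p$ are uniform over the class unless noted otherwise. For models that are not simple we put $\kappa=\infty$.

Our procedures split the data into a bounded number of subsamples. Except in Section 4.2, where constants matter, we let $n$ denote the size of each. Running time refers to the bit model, with $s$ and $\phi$ computable in polynomial time. Polynomially many digits make all rounding errors negligible, and we ignore them.

### 2.2. A pilot estimate

Any polynomial rate suffices for the pilot.

**Lemma 1.** *There are $c_0>0$ and a polynomial-time estimate $\hat f$ such that $\|\hat f\|_s\le C$ and $\|\hat f-\log p\|\le n^{-c_0}$ with probability tending to one, uniformly over $\|\log p\|_s\le K$.*

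**Proof.** Take a histogram with $\lceil n^{1/(4d)}\rceil$ bins per axis, truncate it below at $e^{-K}$, and let $f_0$ be its logarithm. By Hoeffding's inequality, $\|f_0-\log p\|\le n^{-c_1}$ with probability tending to one, for some $c_1>0$. Put $m=\lceil s\rceil$ and $S_hf(x)=\int f((1-h)x+hy)\pi(y)dy$, where $\pi$ is the density proportional to $\prod_v\{y_v(1-y_v)\}^{m+1}$. Differentiating $f$ gives $\|S_hf\|_s\le\|f\|_s$. Changing variables and differentiating $\pi$ gives $\|S_hf\|_s\le Ch^{-m}\|f\|$. Also $\|S_hf-f\|\le Ch^{\min(s,1)}\|f\|_s$. Take $\hat f=S_hf_0$ with $h=n^{-c_1/m}$. $\square$

### 2.3. Local polynomial projections

Let $P_l$ be the $L_2$ projection onto the functions that are polynomials, of degree less than $\lceil s\rceil$ in each coordinate, on every dyadic cube of side $2^{-l}$. Put $D_0=P_0$ and $D_l=P_l-P_{l-1}$. The kernel of $D_l$ satisfies

$$|D_l(x,y)|\le C\prod_{v=1}^dK_l(x_v,y_v),\qquad K_l(t,t')=2^l\,1\{|t-t'|\le2^{1-l}\},\tag{2.1}$$

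and through this kernel $D_l$ also acts on signed measures. By (2.1) and Taylor's theorem,

$$\|D_lf\|\le C\min\{\|f\|,\ 2^{-ls}\|f\|_s\},\tag{2.2}$$

and $f=\sum_lD_lf$ uniformly when $\|f\|_s<\infty$.

## 3. A Multilinear Logarithm

We borrow the reweighting in (1.2). If $w$ approximates $1/p$, then $u=wp-1$ is small, and a fresh subsample gives the unbiased estimate

$$\hat u=\frac1n\sum_iw(X_i)\delta_{X_i}-dx,\tag{3.1}$$

where $\delta_x$ is the point mass at $x$. It is natural to expand $\log(1+u)$. However, the two factors of $u^2$ share all $d$ variables, which makes that term expensive to estimate. We use a different expansion, in which two factors never share more than $a$ variables.

### 3.1. Construction

Define

$$G(v)=\prod_F(1+\Pi_Fv)-1-\Pi v,\qquad\Lambda_0(u)=u,\qquad\Lambda_{t+1}(u)=u-G(\Lambda_t(u)).\tag{3.2}$$

Thus $G(v)$ is the sum of all products of two or more factors $\Pi_Fv$ with *distinct* $F$.

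**Lemma 2.** *Fix $M$. If $1+u=e^{\zeta+h}$ with $\zeta\in\mathcal H_0$ and $\|\zeta\|,\|h\|\le\delta$, and $\delta$ is sufficiently small, then there is $v\in\mathcal H_0$ with*

$$\|\Lambda_M(u)-v-h\|\le C(\delta\|h\|+\delta^M).$$

**Proof.** The map $v\mapsto\zeta+\sum_F\{\Pi_Fv-\log(1+\Pi_Fv)\}$ sends $\{v\in\mathcal H_0:\|v\|\le2\delta\}$ into itself and has Lipschitz constant $O(\delta)$ there. Its fixed point satisfies $\prod_F(1+\Pi_Fv)=e^\zeta$. Hence $u_0=e^\zeta-1$ equals $v+G(v)$.

On balls of radius $O(\delta)$ about zero, $G$ has Lipschitz constant $O(\delta)$, and all iterates $\Lambda_t(u)$ and $\Lambda_t(u_0)$ stay in such a ball. Since $\Lambda_{t+1}(u_0)-v=G(v)-G(\Lambda_t(u_0))$, we have $\|\Lambda_M(u_0)-v\|\le C\delta^M$. Induction in (3.2) also gives

$$\|\Lambda_M(u)-\Lambda_M(u_0)-(u-u_0)\|\le C\delta\|u-u_0\|.$$

Finally, $u-u_0=e^\zeta(e^h-1)=h+O(\delta\|h\|)$. $\square$

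### 3.2. Diagrams

Let $z$ be a finite collection of scalar integration variables. A *list* is an ordered choice of $d$ distinct variables from $z$. The *excess* of $j$ lists is $jd$ minus the number of different variables appearing in them. Put

$$b_j=\frac a2\min\Big\{j-1,\ \frac{j\kappa}{\kappa+1}\Big\},$$

which is nondecreasing in $j$ and is read as $a(j-1)/2$ when $\kappa=\infty$.

**Lemma 3.** *For bounded $\psi$, the difference $\int\psi\Lambda_M(u)-\int\psi u$ is a fixed finite linear combination of diagrams*

$$\int\psi(y_0)\prod_{i=1}^mu(y_i)\,dz,\qquad m\ge2,\tag{3.3}$$

*in which (i) any two of the lists $y_1,\dots,y_m$ share at most $a$ variables, and (ii) any $j$ of them have excess at most $jb_j$.*

**Proof.** Expand (3.2), writing each $\Pi_F$ as a signed sum of partial integrations. The resulting integrals are indexed by rooted trees whose nodes carry lists. The root carries $y_0$, and the leaves carry $y_1,\dots,y_m$. An internal node has two or more children, labeled by distinct terms. A child labeled $F$ inherits its parent's variables in a set $S\subseteq F$ of coordinates and receives new variables in the others.

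A variable common to two leaves is carried by the whole path between them. If that path passes through their last common ancestor by way of children labeled $F$ and $F'$, the variable belongs to the ancestor and occupies a coordinate in $F\cap F'$. This proves (i), and hence the bound $aj(j-1)/2$ on the excess.

Now let the model be simple. Enlarging every $S$ to $F$ only merges variables and cannot decrease the excess, so assume $S=F$. Call the nonempty intersections of two terms *blocks*. A term that meets a block contains it. The variables in a block are therefore inherited together, and we treat them as one block variable. Two leaves share at most one block variable and nothing else.

Form a graph on the $j$ given leaves: for each block variable, join the first leaf that carries it to the other leaves that carry it. Each block variable thus contributes a star. There are no multiple edges, and the excess is $a$ times the number of edges.

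Suppose the graph has a clique of size $\kappa+2\ge3$. No three of its leaves share a block variable, since the three edges among them would then lie in one star. Consider the last common ancestor of the clique. If two of the leaves descended from one child, a third would descend from another child. That third leaf would share the same block variable with both, which is impossible. So the leaves descend from distinct children, and the labels of these children are $\kappa+2$ terms with nonempty and distinct pairwise intersections. This contradicts the definition of $\kappa$.

By the theorem of Turán (1941), a graph on $j$ vertices with no clique of size $\kappa+2$ has at most $\kappa j^2/\{2(\kappa+1)\}$ edges. This proves (ii). $\square$

### 3.3. Iteration

Let $\psi$ be the function of cell averages of $\phi$ on a fixed, sufficiently fine dyadic grid, scaled so that $\int\psi\phi=1$. Cell averaging commutes with every $A_v$, so $\Pi\psi=0$. Fix $0<c<\min(c_0,\gamma_\infty)$ and an integer $M>1/c$, and put

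$$\delta=n^{-c},\qquad\Phi(u)=\int\psi\Lambda_M(u).$$

Work on the event of Lemma 1, with $\hat\eta=\Pi\hat f$ and $\theta_0=\int\psi\hat f$. Given $\theta_t$, set $w=\exp(-\hat\eta-\theta_t\phi)$. Then $1+u=e^{\zeta+h}$ with $\zeta=\eta-\hat\eta$ and $h=(\theta-\theta_t)\phi$. Call the step *regular* if $\|\zeta\|,\|h\|\le\delta$. At a regular step $\|w\|\le C$, $\|u\|\le C\delta$, and $\|u\|_s\le C_0$ for a known $C_0$. We estimate $\Phi(u)$ by some $\hat\Phi$ built from fresh subsamples, and set $\theta_{t+1}=\theta_t+\hat\Phi$.

**Lemma 4.** *Suppose that $E|\hat\Phi-\Phi(u)|\le\epsilon_n$ at every regular step, conditionally on the past, where $n^{-1}\le\epsilon_n=o(\delta)$. Then $\theta_M-\theta=O_p(\epsilon_n)$.*

**Proof.** At a regular step, Lemma 2 gives

$$|\theta_{t+1}-\theta|\le C(\delta|\theta_t-\theta|+\delta^M)+|\hat\Phi-\Phi(u)|.\tag{3.4}$$

The first step is regular for large $n$. By (3.4), so are the following ones with probability tending to one. Iterate (3.4) and use $\delta^M\le n^{-1}$. $\square$

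## 4. Estimation in Polynomial Time

We estimate each diagram with one subsample per factor, keeping only the combinations of resolutions that matter. Truncations of this kind go back to Kerkyacharian and Picard (1996) and Robins et al. (2008). For the use of separate subsamples, see Newey and Robins (2018).

### 4.1. Estimating a diagram

Let $B(e_1,\dots,e_m)=\int W(z)\prod_{i=1}^me_i(y_i)\,dz$, where $\|W\|\le1$ and the lists satisfy (ii) of Lemma 3. Let $\|e\|_s\le C$, and let $\hat e_i=e+\xi_i$, where the $\xi_i$ are independent copies of $\hat u-u$. For $L\ge1$, put

$$\hat B=\sum_{l_1+\dots+l_m\le L}B(D_{l_1}\hat e_1,\dots,D_{l_m}\hat e_m).\tag{4.1}$$

**Lemma 5.** *At a regular step,*

$$E\{\hat B-B(e,\dots,e)\}^2\le CL^{2m}\Big\{2^{-2sL}+\sum_{j=1}^m\|e\|^{2(m-j)}n^{-j}2^{b_jL}\Big\}.$$

**Proof.** By (2.2), the bias is at most $C\sum_{l_1+\dots+l_m>L}2^{-s(l_1+\dots+l_m)}\le CL^{m-1}2^{-sL}$.

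Expand each of the $O(L^m)$ summands of (4.1) multilinearly. Consider the term that has $\xi_i$ in the positions $i\in I$, where $|I|=j\ge1$, and $e$ elsewhere. It has the form $\int H\prod_{i\in I}d\xi_i$. The $\xi_i$ are independent and centered, and $w$ and $p$ are bounded, so its second moment is at most $Cn^{-j}\int H^2$. By (2.1) and (2.2), $|H|\le C\|e\|^{m-j}\bar H$, where

$$\bar H(x_i:i\in I)=\int\prod_{i\in I}\prod_{v=1}^dK_{l_i}(y_{iv},x_{iv})\,dz.$$

Integrating over the $x_i$ first shows that $\int\bar H\le C$.

To bound $\|\bar H\|$, take each integration variable in turn. Integrate the kernel of highest level that contains it, and bound each of the other kernels containing it by $2^{l_i}$. This gives $\|\bar H\|\le C2^E$, where $E$ adds up, over the variables, the levels of all but the highest kernel. With $I_t=\{i\in I:l_i\ge t\}$, counting level by level yields

$$E=\sum_{t\ge1}\operatorname{excess}(y_i:i\in I_t)\le b_j\sum_{t\ge1}|I_t|\le b_jL.$$

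Thus $\int\bar H^2\le C2^{b_jL}$, and Minkowski's inequality completes the proof. $\square$

For $j\le\kappa+1$, the ratio $js/(2s+b_j)$ equals $2js/\{4s+(j-1)a\}$. This is monotone in $j$ and equals $1/2$ at $j=1$. For $j\ge\kappa+1$ the ratio increases. It is therefore at least $\gamma_\kappa$ for every $j$. With $2^L\asymp n^{\gamma_\kappa/s}$, every term in the braces of Lemma 5 is then $O(n^{-2\gamma_\kappa})$.

Estimate $\int\psi u$ by $\int\psi\,d\hat u$, and each diagram (3.3) by (4.1) with $e=u$. The integrands are piecewise polynomials in a bounded number of variables, on a grid of polynomial size. The calculation thus reduces to polynomially many products of univariate integrals. Lemma 4 now gives our first result.

**Theorem 1.** *For every model and every $s>0$, there is a polynomial-time estimate with $\hat\theta-\theta=O_p\{n^{-\gamma_\kappa}(\log n)^C\}$ on $\mathcal P_\phi$.*

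### 4.2. Efficiency

Let $s>a/4$, fix $p\in\mathcal P_\phi$, and let $n$ again be the full sample size. Let $h^*$ be the $L_2(p)$ projection of $\phi$ on the closure of $\mathcal H_0$. The efficient score for $\theta$ is $\phi-h^*$, and the information is $\mathcal I=\int(\phi-h^*)^2p>0$. Put $\psi^*=p(\phi-h^*)/\mathcal I$. Every $\psi$ with $\Pi\psi=0$ and $\int\psi\phi=1$, including $\psi^*$, satisfies

$$\int\frac{(\psi-\psi^*)^2}p=\int\frac{\psi^2}p-\frac1{\mathcal I}.\tag{4.2}$$

Compute $\hat f$ and $\theta_M$ from subsamples of size $\lfloor n/\log n\rfloor$. Take a dyadic grid with about $\log n$ cells, and let $\bar w$ be the step function equal to $e^{-\hat f}$ at the cell centers. Let $\hat\psi$ minimize $\int\psi^2\bar w$ over step functions on this grid that satisfy the two constraints, and let $\hat\sigma^2$ be the minimum.

The rescaled cell averages of $\psi^*$ are feasible and converge to $\psi^*$ in $L_2$. Also $\|\bar w-1/p\|=o_p(1)$. By (4.2), $\hat\sigma^2\to1/\mathcal I$ and $\int(\hat\psi-\psi^*)^2\to0$ in probability. In particular, $\|\hat\psi\|=O_p(\sqrt{\log n})$.

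Make one more step, with $\hat\psi$ in place of $\psi$. For the diagrams, use fresh subsamples of size $\lfloor n/\log n\rfloor$ and $2^L\asymp n^\lambda$, where $1/(2s)<\lambda<2/a$. Every term in the braces of Lemma 5 is then $O(n^{-1-c'})$ for some $c'>0$. For $j=1$ this uses $m\ge2$ and $\|u\|\le C\delta$. For the linear term, use all the remaining $n-o(n)$ observations. The remainder from Lemma 2 is $o_p(n^{-1/2})$ by Theorem 1. The resulting estimate therefore satisfies

$$\hat\theta-\theta=\int\hat\psi\,d(\hat u-u)+o_p(n^{-1/2}).$$

Since $\hat\psi w\to\psi^*/p$ in $L_2$ in probability, Chebyshev's inequality yields the next theorem.

**Theorem 2.** *For every model and $s>a/4$, the polynomial-time estimate above satisfies, at each $p\in\mathcal P_\phi$,*

$$\hat\theta-\theta=\frac1{n\mathcal I}\sum_{i=1}^n(\phi-h^*)(X_i)+o_p(n^{-1/2}).$$

*Hence it is efficient, and $\sqrt n(\hat\theta-\theta)/\hat\sigma$ is asymptotically standard normal.*

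## 5. Estimation Without a Time Limit

Let $s<a/4$. We show that an exhaustive search makes all errors of third and higher order as small as $n^{-\gamma_2}$. The search is a minimum distance fit, as in Yatracos (1985), for a version of the cut norm of Frieze and Kannan (1999).

### 5.1. Fitting in cut norm

Define

$$\|f\|_\square=\sup\Big|\int f(x)\prod_{|A|=a}h_A(x_A)\,dx\Big|,$$

where $A$ runs over subsets of $\{1,\dots,d\}$ and the supremum is over all $h_A$ with $\|h_A\|\le1$.

**Lemma 6.** *There are classes $\mathcal C_l$ of at most $\exp(C2^{la})$ uniformly bounded functions such that $\|P_lf\|_\square\le C\max_{h\in\mathcal C_l}|\int fh|$.*

**Proof.** Write $x=2^{-l}\{k(x)+y(x)\}$, with $k(x)$ an integer vector and $y(x)\in[0,1)^d$. Let $\{\ell_j\}$ be an orthonormal basis of the range of $P_0$. Take $\mathcal C_l$ to consist of the functions $\ell_j(y(x))\prod_A\sigma_A(k(x)_A)$, where each $\sigma_A$ has values $\pm1$. For $h=\prod_Ah_A$,

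$$P_lh(x)=\sum_j\ell_j(y(x))\int\ell_j(y')\,h\big(2^{-l}\{k(x)+y'\}\big)dy'.$$

For fixed $y'$, the last factor is a convex combination of products $\prod_A\sigma_A(k(x)_A)$. The claim follows from $\int(P_lf)h=\int fP_lh$. $\square$

Choose $l_*$ with $2^{l_*}\asymp n^{1/(2s+a)}$, and define the seminorm

$$\Delta(\mu)=\max_{l\le l_*}\ (n2^{-la})^{1/2}\max_{h\in\mathcal C_l}\Big|\int h\,d\mu\Big|.$$

At a regular step, Hoeffding's inequality gives $P\{\Delta(\hat u-u)>x\}\le2\sum_l\exp\{(C-x^2/C)2^{la}\}$. Hence $E\Delta(\hat u-u)\le C$.

Take a finite $n^{-1/2}$-net, in supremum norm, of the ball $\{\|f\|_s\le C_0\}$. Let $\tilde u$ minimize $\Delta(\hat u-\tilde u)$ over the net, and put $e=u-\tilde u$. Then $\|e\|_s\le2C_0$ and $\Delta(e)\le2\Delta(\hat u-u)+C$. Using Lemma 6 for $l\le l_*$ and (2.2) for $l>l_*$, we obtain

$$\|D_le\|_\square\le Z\min\{(2^{la}/n)^{1/2},\,2^{-ls}\}\quad\text{for all }l,\qquad EZ\le C.\tag{5.1}$$

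### 5.2. The cubic remainder

Substitute $u=\tilde u+e$ in $\Phi(u)$ and expand. The terms without $e$ are known. Terms with one or two copies of $e$ can be estimated by (4.1), with $\tilde u$ absorbed into $W$ and with fresh copies of $\hat u-\tilde u$ as the $\hat e_i$. Taking $2^L\asymp n^{\gamma_1/s}$, their mean absolute error is $O(n^{-\gamma_1}\log^2n)=o(n^{-\gamma_2})$.

We estimate every remaining term by zero. In such a term, expand three of the copies of $e$ as $\sum_lD_le$. Suppose they sit at the lists $y_1,y_2,y_3$ with levels $l_1\le l_2,l_3$, and freeze all variables outside $y_1$. By Lemma 3(i), each other copy of $e$ or $\tilde u$ depends on at most $a$ variables of $y_1$. The step function $\psi$ is a finite sum of products of univariate functions. The integral is therefore at most

$$C\|D_{l_1}e\|_\square\,2^{-s(l_2+l_3)}.$$

This is the counting argument for linear hypergraphs; see Kohayakawa et al. (2010). Summing over levels and using (5.1), the term is at most

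$$CZ\Big\{n^{-1/2}\sum_{l\le l_*}2^{l(a/2-2s)}+\sum_{l>l_*}2^{-3ls}\Big\}\le CZn^{-3s/(2s+a)},$$

because $a/2>2s$. Lemma 4 applies with $\epsilon_n=Cn^{-\gamma_2}$.

**Theorem 3.** *For every model and $s<a/4$, there is an estimate with $\hat\theta-\theta=O_p(n^{-3s/(2s+a)})$ on $\mathcal P_\phi$.*

## 6. Lower Bounds

Let $s<a/4$. Suppose that there are terms $F_0,\dots,F_k$ and polynomials $f_i$ such that

$$B_{ij}=F_i\cap F_j\ (i<j)\text{ are disjoint and of size }a,\qquad\phi(x)=\prod_{i=0}^kf_i(x_{F_i}).\tag{6.1}$$

We write $B_{ji}=B_{ij}$. Such terms exist with $k=1$ in every model, and with every $k\le\kappa$ in a simple model. One may always take $\phi=\prod_{v\in F_0\cup F_1}(x_v-1/2)$. This has $\Pi\phi=0$, since no term contains $F_0\cup F_1$.

The *advantage* of a test at $\theta$ is its power at $p_\theta\propto e^{\theta\phi}$ minus its largest rejection probability over the null members of $\mathcal P_\phi$. A single reduction will bound the advantage for every $k$.

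### 6.1. Noisy XOR

In the problem $\mathrm{XOR}_k(N,T,\tau)$ one observes $T$ *equations* $(I,Y)$. Here $I$ is a uniform $k$-tuple of distinct elements of $\{1,\dots,N\}$, and $Y=\pm1$. In the *noise* case, the equations are independent and $E(Y|I)=0$. In the *planted* case, there is a hidden uniform $\sigma\in\{\pm1\}^N$, given which the equations are independent with $E(Y|I,\sigma)=\tau\prod_{i\in I}\sigma_i$. The advantage of a procedure is the difference between its probabilities of answering "noise" in the two cases.

For an integer $q$ we use

$$N=\binom{k+1}2q^a,\qquad\tau=N^{-s/a}\asymp q^{-s},\qquad\theta=(c\tau)^{k+1},$$

where $c$ now denotes a small positive constant.

### 6.2. Null densities that imitate an interaction

Take a function $\omega$ of period one and class $C^{\lceil s\rceil}$ that vanishes near the integers and satisfies $\omega^2(z)+\omega^2(z+1/2)=1$. For example, let a sufficiently smooth spline $\vartheta$ rise from $0$ near $z=0$ to $\pi/2$ near $z=1/2$. Then put $\omega(z)=\sin\vartheta(z)$ and $\omega(z+1/2)=\cos\vartheta(z)$ for $0\le z\le1/2$.

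Let $V_i=\bigcup_{j\ne i}B_{ij}$ and $V=\bigcup_iV_i$. For a shift $t\in\{0,1/2\}^V$, the *cell* of $x$ in the block $B_{ij}$ is $(\lfloor qx_v+t_v\rfloor\bmod q)_{v\in B_{ij}}$. There are $N$ pairs of a block and a cell, and we identify them with $1,\dots,N$.

Fix an integer $M_1$. Enumerate the pairs $(m,t)$ with $1\le m\le M_1$ as $\alpha=1,\dots,H$, and draw independent uniform vectors $\sigma^\alpha\in\{\pm1\}^N$. For $\alpha=(m,t)$, let $\chi_i^\alpha(x)$ be the product of the signs that $\sigma^\alpha$ gives to the cells of $x$ in the blocks $B_{ij}$, $j\ne i$, under the shift $t$. Define

$$\mu_i^\alpha(x)=\frac{\{c\tau f_i(x)\}^m}{(m!)^{1/(k+1)}}\prod_{v\in V_i}\omega(qx_v+t_v),\qquad r_0(x)=\prod_{i=0}^k\Big\{1+\sum_{\alpha=1}^H\mu_i^\alpha(x)\chi_i^\alpha(x)\Big\}.$$

The $i$th factor depends on $x_{F_i}$ only. The function $\mu_i^\alpha$ vanishes near the jumps of $\chi_i^\alpha$, so $\|\mu_i^\alpha\chi_i^\alpha\|_s\le Cc\tau q^s\le Cc$. For small $c$ we therefore have $3/4\le r_0\le5/4$, and $r_0/\int r_0$ is a null member of $\mathcal P_\phi$ for every choice of signs.

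For $S\subseteq\{0,\dots,k\}$, put $\chi_S^\alpha=\prod_{i\in S}\chi_i^\alpha$. This is the product of the signs on the blocks $B_{ij}$ that have exactly one index in $S$. Thus $\chi_S^\alpha=\chi_{S^c}^\alpha$. It equals one if $S$ is empty or full, and otherwise has mean zero at every $x$.

Let $r_\alpha(x)$ be the average of $r_0(x)$ over $\sigma^1,\dots,\sigma^\alpha$. Expanding the product gives

$$r_{\alpha-1}=r_\alpha+\sum_SW_S\,\chi_S^\alpha,\qquad\|W_S\|\le C(c\tau)^{|S|}.\tag{6.2}$$

Here $S$ runs over the $\nu=2^{k+1}-2$ nonempty proper subsets. The functions $r_\alpha$ and $W_S$ involve only $\sigma^{\alpha+1},\dots,\sigma^H$. They are easy to evaluate, since only boundedly many signs enter at any point. Finally, $\sum_t\prod_{v\in V}\omega^2(qx_v+t_v)=1$, so

$$r_H=1+\sum_\alpha\prod_{i=0}^k\mu_i^\alpha=\sum_{m=0}^{M_1}\frac{(\theta\phi)^m}{m!}.\tag{6.3}$$

### 6.3. The reduction

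We pass from $r_0$ to $r_H$ one sign vector at a time, as in the hybrid argument of Goldwasser and Micali (1984).

**Lemma 7.** *Assume* (6.1). *Suppose that $q\ge n^{c'}$ and $n\ge N^{(k-1)/2+c'}$ for a fixed $c'>0$. There are constants $c,C,H$, depending on $q$ only through $c'$, with the following property. Any test with advantage $\epsilon$ at $\theta$ yields a procedure for $\mathrm{XOR}_k(N,Cn,\tau)$ with advantage at least $\epsilon/H-o(1)$. The procedure calls the test once and otherwise runs in polynomial time.*

**Proof.** Choose $M_1$ so that $n\tau^{M_1}\to0$. Let $\pi_\alpha$ be the rejection probability for $n$ observations from $r_\alpha/\int r_\alpha$, averaged over the remaining signs. By (6.3), $r_H/\int r_H$ is within $o(1/n)$ of $p_\theta$. Hence $\pi_H-\pi_0\ge\epsilon-o(1)$.

The procedure chooses $\alpha$ uniformly and draws $\sigma^{\alpha+1},\dots,\sigma^H$. The hidden vector plays the role of $\sigma^\alpha$. We generate observations from the density proportional to $r_{\alpha-1}$ in the planted case, and to $r_\alpha$ in the noise case. Answering "noise" when the test rejects then has advantage $(\pi_H-\pi_0)/H$.

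Suppose first that equations are unlimited. One proposal consists of four steps, with cells defined by the shift belonging to $\alpha$.

1. Draw $S$ uniformly from the $\nu$ subsets, and let $S'$ be a smallest one of $S$ and $S^c$.
2. Draw uniform cells for the blocks $B_{ij}$ that have both indices in $S'$ or both outside it.
3. For each $i\in S'$, take an unused equation whose entries are cells of the blocks $B_{ij}$, $j\ne i$, in that order, and which agrees with the cells already drawn for $j\in S'$. These equations supply independent uniform cells for all remaining blocks. Let $Y$ be the product of their labels.
4. Draw $x$ uniformly given its cells, and accept it with probability $\frac12\{r_\alpha(x)+\nu\tau^{-|S'|}W_S(x)Y\}$.

Since $|S'|\le|S|$, the bound in (6.2) puts the acceptance probability in $[1/4,3/4]$ for small $c$. Given $S$ and the signs, $x$ is uniform. Given $x$ as well, $Y$ has mean $\tau^{|S'|}\chi_S^\alpha(x)$ in the planted case and zero in the noise case. By (6.2), $x$ is accepted with probability $r_{\alpha-1}(x)/2$ or $r_\alpha(x)/2$, respectively. Given the signs, the accepted points are thus independent with the required density. With probability tending to one, $5n$ proposals yield $n$ of them.

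It remains to show that $Cn$ equations suffice. Divide them in advance into equal groups, one for each pair $(S,i)$. In each group, discard the equations with the wrong pattern of blocks, which leaves a constant fraction on average. Sort the rest into queues according to the $|S'|-1$ prescribed cells.

The demand on a queue is binomial with mean at most $\bar m=5nq^{-a(|S'|-1)}$. For large $C$, its supply is binomial with mean at least $4\bar m$. Since $|S'|-1\le(k-1)/2$, the number $\bar m$ grows at least as a positive power of $n$. Chernoff's bound and a union bound over the polynomially many queues show that some queue runs out with probability $o(1)$. Off that event, the procedure agrees with one whose queues are extended indefinitely. $\square$

### 6.4. Unconditional bounds

Let $k\le2$, and let $Z$ be a sum of $N$ independent uniform signs. For independent $\sigma$ and $\sigma'$, the average of $\prod_{i\in I}\sigma_i\sigma_i'$ over $I$ is distributed as $Z/N$ when $k=1$. When $k=2$ it is distributed as $(Z^2-N)/(N^2-N)$, which is at most $Z^2/N^2$. Put $y=T\tau^2N^{-k/2}$. For $y<1/2$, the chi-squared divergence of the planted law from the noise law satisfies

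$$1+\chi^2\le E\exp\{T\tau^2(Z/N)^k\}\le\begin{cases}e^{y^2/2},&k=1,\\(1-2y)^{-1/2},&k=2.\end{cases}$$

All advantages are therefore small when $y$ is small. With $T=Cn$, this holds when $q$ is a large multiple of $n^{2/(4s+ka)}$. Then $\theta\asymp n^{-\gamma_k}$, and the conditions of Lemma 7 are met.

**Theorem 4.** *Assume $s<a/4$ and* (6.1) *with $k=1$ or $k=2$. For every $\epsilon>0$, there is $\theta_n\asymp n^{-\gamma_k}$ at which every test has advantage at most $\epsilon+o(1)$. In particular, no estimate has error $o_p(n^{-\gamma_k})$ uniformly on $\mathcal P_\phi$.*

### 6.5. Computational bounds

For $k\ge3$ we need a hypothesis from complexity theory.

**Assumption A.1** For fixed $\mu\in(0,1/4)$ and $\xi>0$, every randomized polynomial-time algorithm has advantage $o(1)$ on $\mathrm{XOR}_k(N,T,\tau)$ as $N\to\infty$ with $\tau=N^{-\mu}$ and $T\tau^2\le N^{k/2-\xi}$.

This is the noisy XOR conjecture with polynomially small bias, and it is unproved. The version with constant bias goes back to Feige (2002) and Alekhnovich (2003). That version is supported by lower bounds for statistical query algorithms (Feldman, Perkins and Vempala (2018)) and for sums of squares (Kothari et al. (2017)). At $T=N^k$, the same threshold $T\tau^2=N^{k/2}$ is the one conjectured for tensor principal components (Richard and Montanari (2014)).

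Take $q\asymp n^{2/(4s+ka)+\xi'}$ with $\xi'>0$ small. The conditions of Lemma 7 hold, and $T=Cn$ is in the range of A.1. This proves the following bound.

**Theorem 5.** *Assume $s<a/4$,* (6.1) *with $k\ge3$, and* A.1. *For every $\xi>0$, there is $\theta_n\to0$ with $\theta_n\ge n^{-\gamma_k-\xi}$ at which every polynomial-time test has advantage at most $o(1)$. In particular, no polynomial-time estimate attains an exponent larger than $\gamma_k$ uniformly on $\mathcal P_\phi$.*

The table of Section 1 follows from Theorems 1 and 3, Theorem 4 with $k=\min(\kappa,2)$, and Theorem 5 with $k=\kappa$.

A gap remains if one assumes hardness only for bias $1/2$ and $T\le N^{k/2-\xi}$. To obtain bias $\tau$, take each equation from the given instance with probability $2\tau$, and otherwise generate it as noise. This gives hardness when $T\tau\le N^{k/2-2\xi}$. Lemma 7, with $q\asymp n^{2/(2s+ka)+\xi'}$, then bounds the polynomial-time exponent by $2(k+1)s/(2s+ka)$. That is less than $\gamma_2$ whenever $s<a(k-2)/(4k-2)$.

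## 7. Nonparametric Alternatives and Examples

### 7.1. Squared error projection

The tested function need not be known if it is smooth enough. Let $\mathcal P^\beta$ be the class of densities with $\|\log p\|_s\le K$ and $\|g\|_\beta\le K$, where $g=(I-\Pi)\log p$.

Each orthonormal tensor-product Legendre polynomial either lies in $\mathcal H_0$ or is orthogonal to it. Let $Q$ project onto those of the second kind whose coordinate degrees are at most $J=\lceil n^{\xi'}\rceil$, and denote these by $\phi_j$. Their number and their norms $\|\phi_j\|_s$ are bounded by a fixed power of $J$. By Jackson's theorem, $g$ is within $Cm^{-\beta}$ of a polynomial of degree less than $m$. Its coefficients of maximal coordinate degree $m$ are therefore $O(m^{-\beta})$. For large $\beta$ it follows that $\|g-Qg\|_s\le CJ^{A-\beta}$, where $A$ denotes constants depending only on $d$ and $s$.

Start from $g_0=Q\hat f$. At step $t$, use $w=\exp(-\hat\eta-g_t)$ and set $g_{t+1}=g_t+\sum_j\hat\Phi_j\phi_j$, where $\hat\Phi_j$ estimates $\int\phi_j\Lambda_M(u)$. Each $\phi_j$ is a product of univariate functions, so the error bounds $\epsilon_n$ of Sections 4.1 and 5.2 hold up to a factor $C\|\phi_j\|$. As long as $\|g_t-g\|_s\le\delta$, Lemma 2 with $h=g-g_t$ gives

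$$\|g_{t+1}-g\|_s\le CJ^A\{\delta\|g_t-g\|_s+\delta^M+J^{-\beta}+O_p(\epsilon_n)\}.$$

Also $\|g_0-g\|_s\le CJ^A(n^{-c_0}+J^{-\beta})$. Choose $\xi'$ small, then $\beta$ large, and iterate $2M$ times as in Lemma 4.

**Theorem 6.** *For every model and $\xi>0$, there is $\beta$ such that $g$ can be estimated on $\mathcal P^\beta$ with $\|\hat g-g\|=O_p(n^{-\gamma+\xi})$. Here $\gamma=\gamma_{\min(\kappa,2)}$ without a time limit, and $\gamma=\gamma_\kappa$ in polynomial time.*

Rejecting when $\int\hat g^2>n^{-2\gamma+4\xi}$ thus gives a uniformly consistent test against all members of $\mathcal P^\beta$ with $\int g^2\ge4n^{-2\gamma+4\xi}$. The null densities and the alternatives $p_\theta$ of Section 6 lie in every $\mathcal P^\beta$ for large $n$. The table of Section 1 therefore also gives the limiting exponents of omnibus testing as $\beta\to\infty$, with its last entry again conditional on A.1. The marginal densities are bounded above and below, so weighting the squared error by their product, as in Gu, Jeon and Lin (2013), changes only constants.

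### 7.2. Pairwise models

Let the interactions be the edges of a graph in which some two edges meet. Then $a=1$, and efficient inference is available for $s>1/4$. If the graph has no triangle, then $\kappa=1$ and the worst-case exponent for $s<1/4$ is $4s/(4s+1)$. This covers both simulation models of Gu, Jeon and Lin (2013).

If the graph has a triangle, then $\kappa=2$ and the exponent is $3s/(2s+1)$. A hardest tested function is the linear three-way interaction on that triangle. In both cases polynomial time costs at most a logarithmic factor.

### 7.3. A model with a gap

Take $d=6$, the terms $\{1,2,3\}$, $\{1,4,5\}$, $\{2,4,6\}$, $\{3,5,6\}$, and $\phi=(x_1-1/2)(x_6-1/2)$. Within this family, $\theta=0$ says that $x_1$ and $x_6$ are conditionally independent given the other variables. Here $a=1$ and $\kappa=3$.

For $s>1/4$ there is an efficient Wald test, whereas the $o(n^{-1/4})$ requirement would call for $s>3/2$. For $s<1/4$ the minimax rate is $n^{-3s/(2s+1)}$. Under A.1, the best polynomial-time exponent is the smaller number $8s/(4s+3)$.

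## 8. Summary and Discussion

The difficulty of estimating a log-density ANOVA model is governed by the sizes of its terms. The difficulty of testing it against smooth departures is governed by their overlaps. This gives a precise form to the observation that structure can be inferred from an inaccurate fit. The reweighting of Jeon and Lin (2006), with suitable corrections, supports efficient inference for all $s>a/4$ and needs no normalizing constant.

Below that threshold, $k+1$ rough terms can cooperate to imitate a smooth interaction, and exposing them is at least as hard as noisy $k$-XOR. For $k\le2$ the obstacle is a lack of information. For $k\ge3$ an exhaustive search does better than any polynomial-time method can under A.1.

The results are asymptotic, with $d$ fixed and $s$ and $K$ known. The constants, the degree of the running time, and the value of $\beta$ in Theorem 6 may be large, so the procedures are not proposed for routine use. For models that are not simple, the threshold is sharp, but we have only placed the worst-case minimax exponent between $\gamma_2$ and $\gamma_1$. Its exact value for such models, and adaptation to $s$, remain open.

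## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *Proc. 44th IEEE Symp. Found. Comput. Sci.*, 298-307.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *Proc. 26th Conf. Learning Theory*, 1046-1066.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50**, 381-393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11-29.

Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

Fan, X., Feng, R., Leng, C. and Wu, W. (2026). Weighted score matching on bounded domains: Nonparametric density estimation and interaction graph recovery. arXiv:2610.39335.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *Proc. 34th ACM Symp. Theory Comput.*, 534-543.

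Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* **47**, 1294-1338.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19**, 175-220.

Goldwasser, S. and Micali, S. (1984). Probabilistic encryption. *J. Comput. System Sci.* **28**, 270-299.

Gu, C. (2004). Model diagnostics for smoothing spline ANOVA models. *Can. J. Statist.* **32**, 347-358.

Gu, C., Jeon, Y. and Lin, Y. (2013). Nonparametric density estimation in high-dimensions. *Statist. Sinica* **23**, 1131-1153.

Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: Theory. *Ann. Statist.* **21**, 217-234.

Jeon, Y. and Lin, Y. (2006). An effective method for high-dimensional log-density ANOVA estimation, with application to nonparametric graphical model building. *Statist. Sinica* **16**, 353-374.

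Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485-507.

Kohayakawa, Y., Nagle, B., Rödl, V. and Schacht, M. (2010). Weak hypergraph regularity and linear hypergraphs. *J. Combin. Theory Ser. B* **100**, 151-160.

Kothari, P. K., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *Proc. 49th ACM Symp. Theory Comput.*, 132-145.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* **49**, 2151-2177.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *Adv. Neural Inf. Process. Syst.* **27**.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

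Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514-1538.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22**, 118-171.

Turán, P. (1941). On an extremal problem in graph theory (in Hungarian). *Mat. Fiz. Lapok* **48**, 436-452.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768-774.
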